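# The Cost of a Reboot: A Geometric-Mean Law for Linear Plants without Exponential Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart-based architectures protect a cyber-physical system (CPS) by rebooting its controller. In each attack cycle the adversary holds the actuators for a time $T$, the reboot leaves them at zero for a time $R$, and the controller then runs for a recovery time of at least $\tau$. In this paper, we ask what the reboot costs in comparison with the attack. We consider stabilizable linear plants with symmetric actuator limits and no exponentially unstable modes, and we require feedback to confine the state to some compact set. We show that the worst case over such plants is governed by the geometric mean $\ell=\sqrt{T(T+R)}$. One recovery time serves all plants with undamped frequencies at most $\Omega$, whatever their order, if and only if $\Omega\ell<\pi$. For periodic restarts whose period is a multiple of $\pi/\Omega$, we obtain the exact threshold in closed form. For plants with $n$ imaginary eigenvalues of arbitrary frequency, the worst-case recovery time is $\min\{n\ell,n^2T\}$ up to absolute constant factors. Saturated linear feedback attains all of the positive results.

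## I. Introduction

A CPS can survive the compromise of its controller if the controller is repaired before the plant is harmed. Cyber resilient architectures (CRAs) make this repair by restoring from a backup, as in BFT++ [2], or by rebooting [3], [5], [6].

Niu, Al Maruf, Clark, Mertoguno and Poovendran [1] placed these architectures in one hybrid model, partly so that they could be compared. Their model has a *corrupted* status, in which the adversary chooses the input, and a *reboot* status, in which the input is zero. Their safety theorem does not use this distinction. It treats the input as arbitrary in both, so an attack of length $T$ followed by a reboot of length $R$ is charged as an attack of length $T+R$.

One might instead expect the right charge to be $T$, since a lossless plant gains no energy while its input is zero. However, the reboot denies the controller the time just after the attack, which may be when it could act most effectively. What does a reboot really cost?

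In this paper, we answer this question in the worst case over linear plants without exponential instability. We ask whether the state can be kept in *some* compact safe set, so the answer does not depend on the size of the actuators. The right charge turns out to be
$$\ell=\sqrt{T(T+R)}.$$
Our contributions, all under Assumption 1 below, are as follows.

- We prove that a recovery time independent of the order of the plant exists for all plants of bandwidth at most $\Omega$ if and only if $\Omega\ell<\pi$ (Theorem 2). A short enough crash delay thus compensates for a reboot that spans many oscillations of the plant.
- For periodic restarts with period $A=(K-2)\pi/\Omega$, where $K$ is an integer, we prove that the exact threshold is
$$\tan\frac{\pi T}{2A}\,\tan\frac{\pi(T+R)}{2A}=\tan^2\frac{\pi}{2K}$$
(Theorem 1). We do not decide the case of equality.
- For plants of order $n$ and unrestricted bandwidth, we prove that the worst-case recovery time lies between $0.3$ and $13$ times $\min\{n\ell,n^2T\}$ (Theorem 3). As the reboot lengthens, its dependence on $n$ changes from linear to quadratic. We do not claim that these two constants are sharp.

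Section II reviews related work, and Section III states the problem. Section IV reduces it to an integral inequality, which Section V analyzes. Section VI gives case studies, and Section VII concludes.

## II. Related Work

The closest work is [1] and its extension [4], which bounds the motion of a barrier function separately in each status. Reachability, invariant sets and barrier functions are used for similar purposes in [5]–[7]. These works give sufficient conditions for a given plant and safe set. To our knowledge, none gives a matching necessary condition on the reboot time.

Fundamental limits are known for other threat models. In [8] and [9], the adversary and the defender act simultaneously with separate shares of the control authority. Under denial of service [10], the adversary interrupts the controller but does not choose the input.

Our criterion asks whether a function can have more $L^1$ mass on the attack intervals than on the normal ones. For $R=0$ this is the half-mass condition in Logan's phenomenon. Donoho and Logan [11] gave density conditions for it. Malykhin and Ryutin [12] found the least measure of a set carrying half the mass of a trigonometric polynomial of large degree, and a similar result for entire functions. Our problem has a third set, adjacent to the attack, whose mass counts for neither side.

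We use several known tools.

- The policy is a low-and-high gain feedback [13] built from the parametric Lyapunov equation [14].
- Lemma 1 combines the Korkin–Zolotarev orthogonality relation and the zero counting of Markov's moment problem [15] with the substitution behind Videnskii's inequalities on an arc [16].
- Lemma 2(a) is Halász's device from power sum theory, and endpoint bounds of order $n^2$ for exponential sums are known [17].
- Lemma 2(b) uses Szegő's prediction polynomial and the Remez inequality [18].

## III. System Model and Problem Formulation

We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. The map $\operatorname{sat}$ clips each entry of a vector to $[-1,1]$. We let $\mathcal S_\sigma$ be the set of real Schwartz functions whose Fourier transform is supported in $[-\sigma,\sigma]$.

The plant is
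$$\dot x_t=Fx_t+Gu_t,\qquad u_t\in\mathcal U=[-1,1]^m. \tag{1}$$

**Assumption 1.** The pair $(F,G)$ is stabilizable, and no eigenvalue of $F$ has positive real part.

Jordan blocks are allowed. The *order* of the plant is the number of eigenvalues on the imaginary axis, counted with multiplicity. Its *bandwidth* is their largest modulus. The plant is *lossless* if $F^\top=-F$.

Fix $T>0$, $R\ge0$ and $\tau>0$, and let $A=T+R+\tau$. In the notation of [1], $T=N_3\delta$ and $R=N_4\delta$. A *schedule* is a finite or infinite sequence of times with $t_{j+1}-t_j\ge A$. It divides the time axis into
$$E=\bigcup_j[t_j,t_j+T),\qquad Z=\bigcup_j[t_j+T,t_j+T+R),\qquad \mathcal N=\mathbb R\setminus(E\cup Z).$$
On $E$ the adversary applies any measurable input with values in $\mathcal U$. On $Z$ the input is zero. On $\mathcal N$ it is $\mu(x_t)$, where the policy $\mu$ does not know the schedule. As in the proof of [1, Thm. 1], feedback acts in continuous time.

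A schedule is *periodic* if $t_j=t_0+jA$ for all $j\in\mathbb Z$. This models timer-driven restarts in which no intrusion is possible for a time $\tau$ after each reboot [4], [5].

**Definition 1.** A plant is *defensible* against a class of schedules if, for every compact set of initial states, some Lipschitz policy keeps all resulting trajectories in one compact set $\mathcal C$. It is *indefensible* if some periodic schedule and some fixed attack signal force $|x_t|\to\infty$, for every initial state and every admissible input on $\mathcal N$.

A defensible plant is safe in $\mathcal C$ with budget $B=0$ in the sense of [1, Def. 1]. An indefensible plant exceeds every finite budget whenever the running cost tends to infinity with $|x|$.

**Problem 1.** Given $T$ and $R$, find the recovery times $\tau$ for which all plants of a given bandwidth, or of a given order, are defensible.

## IV. A Criterion for Defensibility

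The asymptotically stable part of (1) stays bounded under every input, so we discard it. From now on $F$ is $n\times n$, its eigenvalues are imaginary, and $(F,G)$ is controllable.

Let $\mathcal Y$ be the space of real solutions of the scalar differential equation whose characteristic polynomial is that of $F$. It has dimension $n$, is invariant under translation and reflection of time, and consists of functions of at most polynomial growth. For a schedule, define
$$\phi=\mathbf 1_E-\mathbf 1_{\mathcal N}.$$

The role of $\phi$ is visible when $m=1$. For any vector $\xi$, the function $y(t)=\xi^\top e^{-Ft}G$ lies in $\mathcal Y$, and
$$\xi^\top e^{-Ft}x_t=\xi^\top x_0+\int_0^t y(s)u_s\,ds. \tag{2}$$
By playing $u=\operatorname{sign}y$, the adversary makes the last term at least $\int_0^t\phi|y|$. The next result shows that the defender succeeds when such integrals are uniformly negative, up to boundary terms.

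**Proposition 1.** Suppose there are $\gamma\in(0,1]$ and a bounded function $\rho\ge0$, decaying faster than every power, such that
$$\int_s^{s'}(\phi+\gamma)|y|\,dt\le\int_{\mathbb R}\big(\rho(t-s)+\rho(t-s')\big)|y|\,dt \tag{3}$$
for all $s<s'$, all $y\in\mathcal Y$ and all schedules in a class. Then a saturated linear policy makes the plant defensible against that class.

*Proof.* We first remove the boundary terms, then construct the policy, and finally prove invariance.

*Step 1.* A nonzero $y\in\mathcal Y$ equals $t^k(a(t)+o(1))$ as $t\to\infty$, where $k\ge0$ and $a$ is a nonzero trigonometric sum. Hence $\int_0^d|y|$ increases to infinity with $d$. By compactness, it does so uniformly on the unit sphere of $\mathcal Y$. On that sphere the integrals $\int\rho(\pm t)|y|\,dt$ are bounded. Using translation and reflection invariance, we can therefore fix $d\ge1$ such that the right side of (3), with $s'=s+d$, is at most $\frac\gamma2\int_s^{s+d}|y|$. Thus
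$$\int_s^{s+d}(2\phi+\gamma)|y|\,dt\le0\qquad\text{for all }s\text{ and all }y\in\mathcal Y. \tag{4}$$

*Step 2.* For $\varepsilon\in(0,1]$, let
$$P=\Big(\int_0^\infty e^{-\varepsilon t}e^{-Ft}GG^\top e^{-F^\top t}dt\Big)^{-1}.$$
Then $PF+F^\top P=PGG^\top P-\varepsilon P$. Multiplying by $P^{-1}$, taking traces and using $\operatorname{tr}F=0$ gives $\operatorname{tr}(G^\top PG)=n\varepsilon$. Put $V(x)=x^\top Px$ and $\eta=G^\top Px$. We obtain
$$|\eta|^2\le n\varepsilon V,\qquad \dot V=|\eta|^2-\varepsilon V+2\eta^\top u. \tag{5}$$
With zero input, $\dot V\le nV$. Hence $V(e^{Ft}Gu)\le e^{nd}mn\varepsilon$ for $0\le t\le d$ and $u\in\mathcal U$. This bound has two consequences.

First, the vectors $e^{Ft}Gu$ span $\mathbb R^n$, so $P\to0$ as $\varepsilon\to0$. Second, let $\bar\eta(t)=G^\top Pe^{F(t-s)}x_s$, whose entries lie in $\mathcal Y$. Variation of constants and (5) give
$$\|\eta(t)-\bar\eta(t)\|_1\le C\varepsilon\quad\text{on }[s,s+d],\qquad C=mnd\,e^{nd/2}. \tag{6}$$

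We choose $\mu(x)=-\operatorname{sat}(\eta/\varepsilon)$, which satisfies $\eta^\top\mu\le-\|\eta\|_1+m\varepsilon$. In all three statuses we then have
$$\dot V\le|\eta|^2+2\phi\|\eta\|_1-\varepsilon V+2m\varepsilon. \tag{7}$$

*Step 3.* Let $\bar V=3C+2m+2$. By (5), $|\dot V|\le(n+1)\varepsilon V+2\sqrt{mn\varepsilon V}$. So for small $\varepsilon$, whenever $V(x_s)\le\bar V$, the value of $V$ changes by at most $1$ on $[s,s+d]$, and $|\eta|\le\gamma$ there. In particular $|\eta|^2\le\gamma\|\eta\|_1$.

We integrate (7), replace $\eta$ by $\bar\eta$ using (6), and apply (4) to each entry. This gives
$$V(x_{s+d})-V(x_s)\le\varepsilon d\Big(3C+2m-\min_{[s,s+d]}V\Big).$$
If $V(x_s)\ge\bar V-1$, the right side is nonpositive. Otherwise $V(x_{s+d})\le\bar V$ already. By induction, $V(x_0)\le\bar V$ implies $V(x_t)\le\bar V+1$ for all $t\ge0$. For small $\varepsilon$, the set $\{V\le\bar V\}$ contains the given initial set. ∎

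Inequality (7) remains true if the policy resumes during $Z$, because $\eta^\top\mu\le0$. All positive results below therefore also cover early crashes and early completion of the reboot.

**Corollary 1.** Suppose that, for some $\gamma\in(0,1]$ and all schedules in a class,
$$\int_{\mathbb R}(\phi+\gamma)|f|\,dt\le0\qquad\text{for all }f\in\mathcal S_\sigma. \tag{8}$$
Then every plant of bandwidth $\Omega<\sigma$ is defensible against that class.

*Proof.* Choose $\psi\in\mathcal S_{\sigma-\Omega}$ with $\psi\ge0$ and $\int\psi=1$, for instance a normalized square. For $y\in\mathcal Y$, the function $f=(\psi*\mathbf 1_{[s,s']})y$ lies in $\mathcal S_\sigma$. With $\rho_0(t)=\int_{|\nu|\ge|t|}\psi(\nu)\,d\nu$, we have
$$|\psi*\mathbf 1_{[s,s']}-\mathbf 1_{[s,s']}|(t)\le\rho_0(t-s)+\rho_0(t-s').$$
Since $|\phi+\gamma|\le2$, (8) implies (3) with $\rho=2\rho_0$. ∎

## V. Analysis of the Recovery Time

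We treat periodic restarts first and then arbitrary schedules. We finally replace the bound on the bandwidth by a bound on the order. Throughout, we write
$$\Psi=\tan\frac{\pi T}{2A}\,\tan\frac{\pi(T+R)}{2A}=\tan\frac{\pi T}{2A}\,\cot\frac{\pi\tau}{2A}.$$
Since $1/x-\cot x$ is increasing, we have the elementary bound
$$\cot x\ge\frac1x-\frac2\pi,\qquad 0<x\le\frac\pi2. \tag{9}$$

### A. Periodic Restarts

Fix an integer $K\ge2$. Place the origin so that the controller is running on $[s_0,s_K)$, where $s_K=-s_0=(\tau+T)/2$. The attack then occupies $[s_K-T,s_K)$. Define $s_0<s_1<\dots<s_K$ by
$$\sin\frac{\pi s_k}{A}=-\sin\frac{\pi s_K}{A}\,\cos\frac{k\pi}{K},$$
and let $I_k=[s_{k-1},s_k)$.

Let $\mathcal H$ be the space of real trigonometric sums with frequencies $\pi l/A$, where $|l|\le K-2$ and $l\equiv K\pmod 2$. It has dimension $K-1$. Up to a nonvanishing factor, each element is a polynomial of degree at most $K-2$ in $e^{2\pi\mathrm it/A}$. A nonzero element therefore has at most $K-2$ zeros in $(s_0,s_K)$.

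**Lemma 1.** The following hold.

(a) The numbers $T-|I_K|$ and $\Psi-\tan^2\frac{\pi}{2K}$ have the same sign.

(b) Every $y\in\mathcal H$ satisfies $\sum_{k=1}^K(-1)^k\int_{I_k}y=0$.

(c) There are $\lambda_1,\dots,\lambda_{K-1}\in\mathcal H$ with $\int_{I_K}|\lambda_k|=1$ such that
$$y(t)=\sum_{k<K}\lambda_k(t)\int_{I_k}y\qquad\text{for all }y\in\mathcal H.$$

*Proof.* (a) We have
$$\frac{\sin(\pi(s_K-T)/A)}{\sin(\pi s_K/A)}=\frac{\sin(\pi(\tau-T)/2A)}{\sin(\pi(\tau+T)/2A)}=\frac{1-\Psi}{1+\Psi}.$$
With $s_{K-1}$ in place of $s_K-T$, the ratio on the left is $\cos\frac\pi K$. This is the value of the right side at $\Psi=\tan^2\frac\pi{2K}$. The claim follows by monotonicity.

(b) Put $\alpha=\pi t/A$ and $x=\sin\alpha/\sin(\pi s_K/A)\in[-1,1]$. The function $v$ that equals $(-1)^k$ on $I_k$ is, almost everywhere, $\pm\operatorname{sign}\mathsf U_{K-1}(x)$. Here $\mathsf U_{K-1}$ is the Chebyshev polynomial of the second kind.

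The sines and cosines in $\mathcal H$ whose parity is opposite to that of $v$ are orthogonal to $v$ by symmetry. The others are $\sin l\alpha$ with $l$ even (when $K$ is even) or $\cos l\alpha$ with $l$ odd (when $K$ is odd). Each of these is $\cos\alpha$ times a polynomial in $x$ of degree less than $K-1$. Since $\cos\alpha\,dt$ is proportional to $dx$, it remains to use the classical relation [15]
$$\int_{-1}^1p(x)\operatorname{sign}\mathsf U_{K-1}(x)\,dx=0,\qquad\deg p<K-1.$$

(c) If $y\in\mathcal H$ has zero integral over each of $I_1,\dots,I_{K-1}$, it has $K-1$ zeros and so vanishes. These integrals therefore form a basis of the dual of $\mathcal H$. Let $\lambda_1,\dots,\lambda_{K-1}$ be the dual basis. Each $\lambda_k$ has a zero inside each of the other $K-2$ intervals, so it has no zero inside $I_K$. By (b), $\int_{I_K}\lambda_k=\pm1$. ∎

We next pass from periodic functions to all band-limited ones. Write $\tilde I_k=I_k+A\mathbb Z$.

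**Proposition 2.** Let $1<\theta<2$ and $\sigma=(K-2/\theta)\pi/A$. Every $f\in\mathcal S_\sigma$ satisfies
$$(2-\theta)\int_{\tilde I_K}|f|\le\theta\sum_{k<K}\int_{\tilde I_k}|f|. \tag{10}$$

*Proof.* Let $g(t)=\big(\sin(\pi t/\theta A)/(\pi t/\theta A)\big)^2$. Its spectrum is $[-2\pi/\theta A,\,2\pi/\theta A]$, and $g(0)=1$. Poisson summation gives $\sum_jg(t+jA)=\theta$ for all $t$.

Fix $t_*\in I_K$. For $h\in\mathbb Z$, put
$$y_h(t)=\sum_{j\in\mathbb Z}(-1)^{Kj}f(t+jA)\,g\big(t-t_*+(j-h)A\big).$$
The Fourier transform of $f$ times a translate of $g$ vanishes for $|\omega|\ge K\pi/A$. By Poisson summation again, $y_h\in\mathcal H$.

Write $\Sigma(t)=\sum_j|f(t+jA)|$. The triangle inequality gives
$$\sum_h|y_h(t)|\le\theta\,\Sigma(t),\qquad\sum_h|y_h(t_*)|\ge(2-\theta)\,\Sigma(t_*).$$
For the second bound we separated the term $j=h$, whose weight is $1$, from the others, whose weights sum to $\theta-1$. Applying Lemma 1(c) to each $y_h$ at $t_*$ and summing yields
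$$(2-\theta)\,\Sigma(t_*)\le\theta\sum_{k<K}|\lambda_k(t_*)|\int_{I_k}\Sigma .$$
Integration over $t_*\in I_K$ gives (10). ∎

**Theorem 1.** Let $K\ge2$ be an integer, and consider plants satisfying Assumption 1.

(i) If $\Psi<\tan^2\frac\pi{2K}$, every plant of bandwidth at most $(K-2)\pi/A$ is defensible against periodic schedules.

(ii) If $\Psi>\tan^2\frac\pi{2K}$, some lossless single-input plant of order $K-1$ and bandwidth $(K-2)\pi/A$ is indefensible.

*Proof.* (i) By Lemma 1(a), the set $D=\tilde I_K\setminus E$ is a periodic union of intervals of positive length. We use the Logvinenko–Sereda theorem [19]. It states that if a set has measure bounded below by a positive constant in every interval of some fixed length, then it carries a fixed positive fraction of the $L^1$ norm of every function with spectrum in a given bounded interval. Hence there is $\gamma\in(0,1)$ with $\int_D|f|\ge\gamma\|f\|_1$ for all $f\in\mathcal S_{K\pi/A}$.

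Take $\theta=1+\gamma$ in Proposition 2, so that $\sigma>(K-2)\pi/A$. For $f\in\mathcal S_\sigma$, (10) gives
$$\int\phi|f|=\int_{\tilde I_K}|f|-\sum_{k<K}\int_{\tilde I_k}|f|-2\int_D|f|\le(\theta-1)\|f\|_1-2\gamma\|f\|_1=-\gamma\|f\|_1 .$$
This is (8). By translation it holds for every periodic schedule, so Corollary 1 applies.

(ii) Let $y(t)=\prod_{k=1}^{K-2}\sin\big(\pi(t-s_k)/A\big)$, which lies in $\mathcal H$. Its sign alternates on $I_1,\dots,I_{K-1}$, and it has the same sign on $I_K$ as on $I_{K-1}$. By Lemma 1(b),
$$\int_{I_K}|y|=\sum_{k<K}\int_{I_k}|y|.$$
Since $T>|I_K|$, the integral of the $A$-periodic function $\phi|y|$ over one period is positive.

Take $F$ real and skew-symmetric with the simple eigenvalues $\mathrm i\pi l/A$, where $|l|\le K-2$ and $l\equiv K\pmod2$. Take a column $G$ that makes $(F,G)$ controllable. The map $\xi\mapsto\xi^\top e^{-Ft}G$ is injective, hence onto $\mathcal H$, so some $\xi$ produces $y$. Under the attack $u=\operatorname{sign}y$, the right side of (2) grows at least linearly, whatever the defender does. Since $e^{-Ft}$ is orthogonal, so does $|x_t|$. ∎

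The counterexample remains relevant under light damping. If $F$ is replaced by $F-\zeta I$, the integrand in (2) acquires the factor $e^{-\zeta(t-s)}$. For small $\zeta$, the same attack then forces excursions of order $1/\zeta$.

### B. Arbitrary Schedules

We now let the adversary choose the attack times. The next theorem gives the exact limit on the bandwidth.

**Theorem 2.** Fix $T>0$, $R\ge0$ and $\Omega>0$, and consider plants satisfying Assumption 1.

(i) If $\Omega\sqrt{T(T+R)}<\pi$, there is $\tau_0=\tau_0(\Omega,T,R)$ such that, for $\tau\ge\tau_0$, every plant of bandwidth at most $\Omega$ is defensible against all schedules.

(ii) If $\Omega\sqrt{T(T+R)}\ge\pi$, then for every $\tau$ some lossless single-input plant of bandwidth at most $\Omega$ is indefensible.

*Proof.* (i) Consider the auxiliary period $A_1=(K-2)\pi/\Omega$, with the same $T$ and $R$. As $K\to\infty$, the ratio of the corresponding $\Psi$ to $\tan^2\frac\pi{2K}$ tends to $(\Omega\ell/\pi)^2<1$. Fix $K$ so large that $A_1>T+R$ and this ratio is less than $1$. The proof of Theorem 1(i) gives $\sigma>\Omega$ and $\gamma>0$ such that (8) holds for every schedule of period $A_1$.

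Choose $\sigma'\in(\Omega,\sigma)$, and choose $\psi\in\mathcal S_{\sigma-\sigma'}$ with $\psi\ge0$ and $\int\psi=1$. Choose $b$ such that $\int_{|\nu|\ge b}\psi\le\gamma/4$. Now let $A\ge2(b+T+R)$, and consider any nonempty schedule. The empty schedule is trivial.

For $s\in\mathbb R$, let $t_j$ be an attack time nearest to $s$. Let $\phi_s$ belong to the schedule of period $A_1$ through $t_j$. All other attacks and reboots of the actual schedule are at distance at least $b$ from $s$. Therefore
$$\phi(t)\le\phi_s(t)+2\cdot\mathbf 1_{\{|t-s|\ge b\}}.$$
For $f\in\mathcal S_{\sigma'}$, we apply (8) for $\phi_s$ to $f(t)\psi(t-s)$ and obtain
$$\int(\phi+\gamma)|f|\,\psi(t-s)\,dt\le2\int_{|t-s|\ge b}|f|\,\psi(t-s)\,dt .$$
Integrating over $s$ gives $\int(\phi+\gamma/2)|f|\le0$. Corollary 1 applies, and $b$ depends only on $\Omega$, $T$ and $R$.

(ii) Let $K=\lfloor\Omega A/\pi\rfloor+2$. Then $(K-2)\pi/A\le\Omega$ and $K-1>\Omega A/\pi\ge A/\ell$. By $\tan x\ge x$ and (9),
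$$\Psi\ge\Big(\frac{\pi\ell}{2A}\Big)^2>\Big(\frac{\pi}{2(K-1)}\Big)^2\ge\tan^2\frac\pi{2K}.$$
Theorem 1(ii) applies. ∎

### C. Plants of Given Order

The counterexamples in Theorem 2(ii) have increasing order as $\tau$ grows. We now show that the same geometric mean governs plants of fixed order, wherever their frequencies lie. The idea is to express $y$ during an attack through its values at normal times, using a recurrence that skips the reboot.

**Lemma 2.** Let $p$ be a polynomial of degree $n\ge1$ with all roots on the unit circle. For each of the following support conditions, there is a Laurent polynomial $Q=\sum_lc_lz^l$ that satisfies it, is divisible by $p$, and has $c_0=1$ and $\sum_{l\ne0}|c_l|^2<1$.

(a) $c_l=0$ unless $-4n^2\le l\le0$.

(b) $c_l=0$ unless $-M<l\le0$ or $r<l<M+r$. Here $r\ge1$ is any given integer and $M=\lceil6n\sqrt r\,\rceil$.

*Proof.* Integrals over the unit circle use normalized arc length. By Parseval's identity, the bound on the coefficients is equivalent to $\int|Q|^2<2$.

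(a) By [20], for each $k\ge1$ there is a polynomial $q$ of degree at most $k$ with $q(0)=1$, $q(1)=0$ and
$$\max_{|z|=1}|q|=\sec^{k+1}\frac{\pi}{2(k+1)}.$$
This is at most $4^{1/(k+1)}$, because $x^{-2}\ln\sec x$ is increasing. Take $k=4n$ and $Q(z)=\prod_jq(\zeta_j/z)$, where $\zeta_1,\dots,\zeta_n$ are the roots of $p$. On the circle, $|Q|^2\le16^{n/(4n+1)}<2$.

(b) Let $q_1,\dots,q_{M-n}$ be an orthonormal basis of the multiples of $p$ of degree less than $M$. On the circle, set
$$w=\frac1M\sum_j|q_j|^2 .$$
This is a Laurent polynomial with exponents $|l|<M$, and it is divisible by $p$. If the $q_j$ are completed to an orthonormal basis of all polynomials of degree less than $M$, the sum of squares becomes $M$. Hence $0\le w\le1$ and $\int w=1-\epsilon$, where $\epsilon=n/M\le1/(6\sqrt r)$.

Let $a$ minimize $\int w|a|^2$ among polynomials of degree at most $r$ with $a(0)=1$, and let $v>0$ be the minimum. Optimality gives $\int wa\,z^{-l}=0$ for $1\le l\le r$, and hence $\int wa=v$. So $Q=wa/v$ has $c_0=1$ and the required support. Since $w^2\le w$, we also have $\int|Q|^2\le1/v$. It remains to prove that $v>1/2$.

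Let $a^*$ be the decreasing rearrangement of $|a|$ on $[0,1]$. The properties of $w$ imply
$$v\ge\int_\epsilon^1(a^*)^2,\qquad\text{and so}\qquad a^*(2\epsilon)^2\le v/\epsilon. \tag{11}$$
We use the Remez inequality [18]. It states that a polynomial of degree at most $r$ that is bounded by $1$ on the circle outside a set of arc length $s<2\pi$ is bounded on the whole circle by $\mathsf T_r(\sec(s/4))$. Here $\mathsf T_r$ is the Chebyshev polynomial of the first kind. We apply it with $s=4\pi\epsilon$.

We have $\mathsf T_r(\sec x)\le(\sec x+\tan x)^r$. The function $\ln(\sec x+\tan x)$ is convex on $[0,\pi/6]$, vanishes at $0$, and equals $\frac12\ln3$ at $\pi/6$. Therefore
$$\ln\max|a|\le\tfrac12\ln(v/\epsilon)+3r\epsilon\ln3 .$$
Jensen's formula gives $\int\ln|a|\ge\ln|a(0)|=0$. We split this integral at $\epsilon$ in the rearranged variable and use (11) with concavity of the logarithm:
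$$0\le\epsilon\ln\max|a|+\frac{1-\epsilon}2\ln\frac v{1-\epsilon}.$$
Combining the last two displays, and using $\epsilon\le1/6$ and $r\epsilon^2\le1/36$, we find
$$-\ln v\le\epsilon\ln\frac1\epsilon+(1-\epsilon)\ln\frac1{1-\epsilon}+6r\epsilon^2\ln3\le\frac{\ln6}6+\frac56\ln\frac65+\frac{\ln3}6<0.64<\ln2 .$$
Thus $v>1/2$. ∎

**Theorem 3.** Let $n\ge1$, and consider plants satisfying Assumption 1.

(i) If $\tau\ge\min\{13n\ell,\,4n^2T\}$, every plant of order at most $n$ is defensible against all schedules.

(ii) If $\tau\le0.3\min\{n\ell,\,n^2T\}$, some lossless single-input plant of order $n$ is indefensible.

*Proof.* (i) The condition is monotone in $n$, so we may assume that the order is $n$. Let $p$ have the roots $e^{\lambda T}$, where $\lambda$ runs over the eigenvalues of $F$ with multiplicity. By the Cayley–Hamilton theorem, $p$ applied to the shift by $T$ annihilates $\mathcal Y$. For either $Q$ of Lemma 2, it follows that
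$$|y(t)|\le\kappa\sum_{l\ne0,\ c_l\ne0}|y(t+lT)|,\qquad\kappa=\max_{l\ne0}|c_l|<1. \tag{12}$$

We attach a window $W_j$ to each attack.

- If $\tau\ge4n^2T$, we use Lemma 2(a) and $W_j=[t_j-4n^2T,\ t_j+T+R)$.
- Otherwise $\tau\ge13n\ell$. We use Lemma 2(b) with $r=\lfloor R/T\rfloor+1$ and $W_j=[t_j-(M-1)T,\ t_j+(M+r)T)$. Since $R<rT\le T+R$ and $T\sqrt r\le\ell$, this window has length at most $12n\ell+2T+R\le A$.

In both cases the windows are disjoint, and each contains its own attack and reboot. The intervals $[t_j+lT,\ t_j+(l+1)T)$ with $l\ne0$ and $c_l\ne0$ lie in $W_j\cap\mathcal N$. Integrating (12) over the $j$th attack gives
$$\int_{W_j}\phi|y|\le-(1-\kappa)\int_{W_j\cap\mathcal N}|y|\le-\gamma\int_{W_j}|y| .$$
The last step holds for some $\gamma\in(0,1]$ by equivalence of norms on $\mathcal Y$. By translation invariance, $\gamma$ does not depend on $j$ or on the schedule.

Outside the windows, $\phi=-1$. Summing over the windows contained in $[s,s']$ therefore gives (3) with $\rho=2\cdot\mathbf 1_{[-A,A]}$, which accounts for the windows cut by an endpoint. Proposition 1 applies.

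(ii) By $\tan x\ge x$ and (9),
$$\Psi\ge\frac{\pi T}{2A}\cdot\frac{2(T+R)}{\pi\tau}=\frac{\ell^2}{A\tau}.$$
The hypothesis gives $A\tau=\tau^2+\tau(T+R)\le0.39\,n^2\ell^2$. Hence, by (9) again,
$$\Psi\ge\frac1{0.39\,n^2}>\frac{\pi^2}{4n^2}\ge\tan^2\frac{\pi}{2(n+1)} .$$
Theorem 1(ii) applies with $K=n+1$. ∎

The two terms of $\min\{n\ell,n^2T\}$ meet at $R=(n^2-1)T$. Beyond this point, lengthening the reboot changes the worst-case recovery time by at most a constant factor.

## VI. Case Studies

We evaluate the formulas for the timing parameters in [1]. There an epoch lasts $0.05$ s and a crash takes two epochs. Restoration under BFT++ takes two epochs, and a reboot takes four. The conclusions concern classes of plants, rather than the aircraft model and prescribed safe set of [1].

*Scenario I: Comparing architectures.* The table gives the bandwidth limit $\pi/\ell$ of Theorem 2. We add a slower reboot of 2 s for comparison.

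| Architecture | $T$ (s) | $R$ (s) | $\pi/\ell$ (rad/s) |
|---|---|---|---|
| BFT++, input untrusted during restoration | 0.2 | 0 | 15.7 |
| BFT++, input zero during restoration | 0.1 | 0.1 | 22.2 |
| Restart | 0.1 | 0.2 | 18.1 |
| Restart, reboot charged as attack | 0.3 | 0 | 10.5 |
| Slow restart | 0.1 | 2 | 6.9 |
| Slow restart, reboot charged as attack | 2.1 | 0 | 1.5 |

Counting lost epochs ranks BFT++, with four, above restart, with six. By the measure of Theorem 2, this ranking is reversed if the input during restoration is untrusted. It is recovered if that input is forced to zero.

*Scenario II: Setting a restart timer.* Let $T=0.1$ s and $R=0.2$ s, and apply Theorem 1 with $K=3$, whose threshold is $1/3$.

With a period of twelve epochs, $\Psi\approx0.268$. Every plant satisfying Assumption 1 with bandwidth at most $5.2$ rad/s is then defensible, whatever its order. With a period of eleven epochs, $\Psi\approx0.339$. A single undamped oscillator at $\pi/0.55\approx5.7$ rad/s is then indefensible. Charging the reboot as an attack would give $\Psi=1$ at twelve epochs, which leaves no margin even for an integrator.

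## VII. Conclusion

In this paper, we determined the worst-case cost of a reboot for stabilizable linear plants with symmetric actuator limits and no exponentially unstable modes. An attack of length $T$ followed by a reboot of length $R$ acts like an attack of length $\sqrt{T(T+R)}$. This is exact for the bandwidth limit. For the recovery time of plants of order $n$, it holds up to absolute constants until that time saturates at order $n^2T$.

Two questions remain open for $R>0$. We do not know whether Theorem 1(i) extends unchanged to aperiodic schedules. We also do not know whether $\Psi<\tan^2\frac{\pi}{2(n+1)}$ suffices for every plant of order $n$, which would make the lower bound of Theorem 1(ii) exact for that class.

## References

[1] L. Niu, A. Al Maruf, A. Clark, J. S. Mertoguno, and R. Poovendran, "An analytical framework for control synthesis of cyber-physical systems with safety guarantee," arXiv:2204.00514, 2022.

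[2] J. S. Mertoguno, R. M. Craven, M. S. Mickelson, and D. P. Koller, "A physics-based strategy for cyber resilience of CPS," *Proc. SPIE*, vol. 11009, 2019.

[3] M. A. Arroyo, M. Tarek Ibn Ziad, H. Kobayashi, J. Yang, and S. Sethumadhavan, "YOLO: Frequently resetting cyber-physical systems for security," *Proc. SPIE*, vol. 11009, 2019.

[4] A. Al Maruf, L. Niu, A. Clark, J. S. Mertoguno, and R. Poovendran, "A timing-based framework for designing resilient cyber-physical systems under safety constraint," arXiv:2208.14282, 2022.

[5] F. Abdi et al., "Restart-based security mechanisms for safety-critical embedded systems," arXiv:1705.01520, 2017.

[6] R. Romagnoli, B. H. Krogh, and B. Sinopoli, "Design of software rejuvenation for CPS security using invariant sets," arXiv:1810.10484, 2018.

[7] K. Garg, R. G. Sanfelice, and A. A. Cardenas, "Control barrier function based attack-recovery with provable guarantees," arXiv:2204.03077, 2022.

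[8] P. A. Trodden, J. M. Maestre, and H. Ishii, "Actuation attacks on constrained linear systems: A set-theoretic analysis," arXiv:1911.06736, 2019.

[9] J.-B. Bouvier and M. Ornik, "Resilience of linear systems to partial loss of control authority," arXiv:2209.08034, 2022.

[10] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[11] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, 1992.

[12] Yu. V. Malykhin and K. S. Ryutin, "Concentration of the $L_1$-norm of trigonometric polynomials and entire functions," *Sb. Math.*, vol. 205, pp. 1620–1649, 2014.

[13] A. Saberi, Z. Lin, and A. R. Teel, "Control of linear systems with saturating actuators," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

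[15] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[17] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.

[18] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, 2020.

[19] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[20] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.
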